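# Exact Identifiability for Model-Based Clustering of Event Sequences: Mixtures of Marked Point Processes with an Absorbing Mark

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amezouwui, Gelein, Marbac and Sorel cluster football possessions with a mixture of marked spatio-temporal point processes. They prove that the mixture is identifiable when any two components have different gamma waiting times for every event type. We replace this sufficient condition by a necessary and sufficient one. We first describe all parameters that produce a given distribution, allowing zero transition probabilities and nonparametric laws for times and locations. In the gamma–Gaussian model, identifiability then reduces to a condition on immediate ball losses and to the uniqueness of explicit nonnegative matrix factorizations. For positive transition matrices, it holds exactly when the parameters of the single absorbing event are pairwise distinct. For such matrices we also determine when the Fisher information is nonsingular. Finally, for $K$ components with positive transitions and distinct time-and-location parameters on $E$ transient event types, exactly $2+\min\{E,\lfloor\log_2K\rfloor\}$ events per possession are needed in the worst case.

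**Keywords:** absorbing Markov chains, event data, identifiability, marked point processes, mixture models, nonnegative rank

## 1 Introduction

A football possession is a short sequence of timed and located actions that stops when the ball is lost. Grouping possessions into types helps coaches to analyze opponents and to select training scenarios. For this purpose, Amezouwui et al. (2025) introduced a finite mixture whose components combine an absorbing Markov chain, gamma waiting times and truncated Gaussian displacements. Clusters are read through their proportions, expected lengths and expected durations, so it matters whether the distribution of the data determines the parameters.

Their Lemma 1 shows that it does if the chains are irreducible and aperiodic on the transient events, and if every pair of components has different gamma parameters for *every* event type. The proof compares gamma tails, in the tradition of Teicher (1963) and Yakowitz and Spragins (1968). It gives no conclusion when two clusters share the tempo of even one action, or differ only in their transitions or displacements.

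Related mixtures have been studied under other hypotheses. Diaconis and Freedman (1980) and Fortini et al. (2002) consider infinite trajectories of recurrent chains. Gupta et al. (2016) and Spaeh and Tsourakakis (2023) recover unmarked chains from three consecutive states, under rank conditions that limit the number of components. The closest result is Proposition 2.2 of Cardot et al. (2019), for semi-Markov chains with positive transitions in which any two components differ in at least one sojourn law. None of these works characterizes identifiability under absorption, where a trajectory is finite and never reveals its own transition matrix.

We give such a characterization. Theorem 1 provides a complete set of invariants of the mixture distribution, with no parametric assumption on times or locations. Theorem 2 turns it into a necessary and sufficient condition for identifiability. Theorem 3 determines when identification is Lipschitz stable, and Theorem 4 gives the exact number of events that must be observed.

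Section 2 sets up the model. Section 3 states the results and relates them to earlier work, and Section 4 concludes. All proofs are in the Appendix.

## 2 Mixtures of marked point processes with an absorbing mark

### 2.1 Variables describing a possession

The event types are $0,1,\ldots,E+1$, with $E\ge1$. Event $0$ starts a possession, events $1,\ldots,E$ are transient, and the terminal event $E+1$ ends it. The pitch $\mathcal U\subset\mathbb R^2$ is a compact rectangle. A possession is a sequence $x=(s_j,t_j,u_j)_{1\le j\le M}$, where $s_j$ is the type of event $j$, $t_j>0$ is the time elapsed since the previous event, and $u_j\in\mathcal U$ is the location. We have $s_M=E+1$ and $1\le s_j\le E$ for $1\le j<M$. We put $s_0=0$ and condition on an arbitrary fixed starting point $u_0\in\mathcal U$.

### 2.2 The mixture model

A *kernel* is a positive continuous function $p(t,u'\mid u)$ on $(0,\infty)\times\mathcal U\times\mathcal U$ that is a probability density in $(t,u')$ for each $u$. Component $k$ has a proportion $\pi_k$, kernels $p_{k,1},\ldots,p_{k,E+1}$, and a stochastic matrix
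$$
\Gamma_k=\begin{bmatrix}a_k^\top&r_k\\Q_k&R_k\end{bmatrix},
$$
with rows indexed by $0,\ldots,E$ and columns by $1,\ldots,E+1$. Thus $r_k$ is the probability of an immediate loss, and $Q_k$ governs the transient events. With $g_k(s)=\prod_j\Gamma_k[s_{j-1},s_j]$, the density of a possession is
$$
f_\theta(x)=\sum_{k=1}^K\pi_kf_k(x),\qquad f_k(x)=g_k(s)\prod_{j=1}^Mp_{k,s_j}(t_j,u_j\mid u_{j-1}).\tag{1}
$$
By continuity, two mixtures have the same law exactly when their densities agree everywhere. The following assumption is in force for all mixtures in this paper.

**Assumption 1.** For every $k$:

1. $\pi_k>0$ and $a_k\ne0$.
2. $Q_k$ has spectral radius less than one and is irreducible, meaning that for all $e,e'$ there is $n\ge1$ with $Q_k^n[e,e']>0$.

Chains may be periodic, and their zero patterns may differ between components.

In the *gamma–Gaussian model* of Amezouwui et al. (2025), $p_{k,e}=p_{\psi_{k,e}}$, where for $\psi=(\sigma,\tau,\xi_1,\xi_2)\in(0,\infty)^4$,
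$$
p_\psi=c_\psi\varphi_\psi,\qquad\varphi_\psi(t,u'\mid u)=t^{\sigma-1}e^{-\tau t}\,\ell_\xi(u'\mid u,t).
$$
Here $c_\psi$ is the gamma normalizing constant, and $\ell_\xi$ is the probability density on $\mathcal U$ proportional to $\exp\{-\sum_h\xi_h(u'_h-u_h)^2/(2t)\}$. In their notation,
$$
\psi_{k,e}=(\rho_{k,e,1},\ \rho_{k,e,2}^{-1},\ \eta_{k,1,e}^{-2},\ \eta_{k,2,e}^{-2}).
$$
We call $\psi_k^*=\psi_{k,E+1}$ the *terminal parameter* of component $k$.

Let $\Theta_K$ be the set of gamma–Gaussian parameters with $K$ components. A parameter $\theta\in\Theta_K$ is *identifiable* if every $\tilde\theta\in\Theta_K$ with $f_{\tilde\theta}=f_\theta$ is a relabeling of $\theta$. No separation condition is imposed on $\tilde\theta$.

### 2.3 Conjugate components

Components $k$ and $l$ are *conjugate* if $p_{k,e}=p_{l,e}$ for all $e\le E$ and $Q_l=H^{-1}Q_kH$ for a diagonal matrix $H$ with positive diagonal. The second condition says that the chains are Doob transforms of each other. Conjugacy is an equivalence relation, and the next lemma gives coordinates on a class.

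**Lemma 1.** *Let $A$ be an irreducible nonnegative $E\times E$ matrix with spectral radius less than one. Consider the pairs $(\pi,\Gamma)$ such that $\pi\in(0,\infty)$, $a\neq0$ and $Q=H^{-1}AH$ for a positive diagonal $H$. Set*
$$
\omega=\pi r,\qquad\alpha=\pi H^{-1}a,\qquad\beta=HR,\qquad N=\alpha\beta^\top.
$$
*The map $(\pi,\Gamma)\mapsto(\omega,N)$ is a bijection onto the pairs formed by a number $\omega\ge0$ and a nonnegative matrix $N$ of rank one. Its inverse is given by $h=(I-A)^{-1}\beta$, $H=\operatorname{diag}(h)$ and*
$$
\pi=\omega+\alpha^\top h,\quad a=H\alpha/\pi,\quad r=\omega/\pi,\quad Q=H^{-1}AH,\quad R=H^{-1}\beta.\tag{2}
$$
*For every possession with $M\ge2$,*
$$
\pi g(s)=\alpha[s_1]\Big(\prod_{j=2}^{M-1}A[s_{j-1},s_j]\Big)\beta[s_{M-1}].\tag{3}
$$

When $R$ is positive, one possible choice is $H=\operatorname{diag}(R)^{-1}$, for which
$$
A[e,e']=Q[e,e']R[e']/R[e],\qquad\alpha[e]=\pi a[e]R[e],\qquad\beta=\mathbf 1.\tag{4}
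$$

For every conjugacy class $C$, we fix once and for all the matrix $A_C$ of transient transitions of one of its members. Lemma 1 then attaches $\omega_k,\alpha_k,\beta_k,N_k$ to each component of any mixture.

## 3 Model properties

### 3.1 Parameters with the same distribution

For a mixture $\theta$ and a class $C$, define a scalar function and a matrix-valued function by
$$
J^\theta=\sum_k\omega_k\,p_{k,E+1}(\cdot\mid u_0),\qquad T_C^\theta=\sum_{k\in C}N_k\,p_{k,E+1}.
$$
An empty sum is zero.

**Theorem 1.** *Let $\theta$ and $\tilde\theta$ be mixtures of the form (1), with arbitrary kernels and arbitrary numbers of components. Then $f_\theta=f_{\tilde\theta}$ if and only if $J^\theta=J^{\tilde\theta}$ and $T^\theta_C=T^{\tilde\theta}_C$ for every class $C$.*

A first consequence is that identification does not depend on the gamma and Gaussian forms. Recall that the Kruskal rank of a family of vectors is the largest $j$ such that any $j$ of them are linearly independent.

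**Corollary 1.** *Let $\theta$ have $K$ components with arbitrary kernels. Suppose that the densities $p_{k,E+1}(\cdot\mid u_0)$ are linearly independent, or that all $r_k$ vanish. If no two components are conjugate, then $f_\theta$ determines $\theta$, up to relabeling, among all mixtures (1) with at most $K$ components and arbitrary kernels.*

*The conclusion remains true with conjugate components, provided that in each class containing $n\ge2$ components the Kruskal ranks of $(\alpha_k)$, $(\beta_k)$ and $(p_{k,E+1})$ sum to at least $2n+2$.*

### 3.2 A necessary and sufficient condition

We now return to the gamma–Gaussian model. A *block* $B$ is specified by a conjugacy class and a value of the terminal parameter. Let $n_B$ be the number of components of $\theta$ in $B$, and put
$$
N_B=\sum_{k\in B}N_k,\qquad\nu(\psi)=\sum_{k:\,\psi_k^*=\psi}\pi_kr_k.
$$
The nonnegative rank $\operatorname{rank}_+N$ is the least number of nonnegative rank-one matrices whose sum is $N$.

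**Theorem 2.** *Two gamma–Gaussian mixtures have the same density if and only if they have the same function $\nu$ and the same matrices $N_B$. A parameter $\theta\in\Theta_K$ is identifiable if and only if both of the following conditions hold.*

- **(I1)** *If $r_k>0$, then $\psi_l^*\ne\psi_k^*$ for all $l\ne k$.*
- **(I2)** *For each block with $n_B\ge2$, the matrix $N_B$ has only one decomposition, up to order, as a sum of $n_B$ nonnegative rank-one matrices.*

*The smallest number of gamma–Gaussian components that can produce $f_\theta$ is $\sum_B\operatorname{rank}_+N_B$.*

The criterion is explicit in two natural cases. The first includes strictly positive transition matrices, with which Amezouwui et al. (2025) define their model.

**Corollary 2.** *Let $\theta\in\Theta_K$.*

1. *If $\psi_1^*,\ldots,\psi_K^*$ are pairwise distinct, then $\theta$ is identifiable. When all $r_k$ are positive, this condition is also necessary.*
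2. *Suppose that all $r_k$ vanish and all entries of the $a_k$ and $R_k$ are positive. Then $\theta$ is identifiable if and only if no two conjugate components have the same terminal parameter.*

For example, take $K=2$, positive matrices and $\psi_1^*=\psi_2^*$. However different the components are in other respects, every value between $\pi_1(1-r_1)$ and $\pi_1+\pi_2r_2$ is the first proportion of a mixture with the same density.

With zeros, even conjugate components with identical kernels can be identifiable. Take $E=2$, $\pi_1=\pi_2=1/2$, $r_1=0$ and
$$
a_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad Q_1=\begin{bmatrix}1/4&1/12\\3/4&1/4\end{bmatrix},\qquad R_1=\begin{bmatrix}2/3\\0\end{bmatrix}.
$$
Obtain the second chain by exchanging events 1 and 2, and use one kernel throughout. Relative to the matrix $A$ with all entries $1/4$, the only block has $N_B=I/3$, which satisfies (I2).

In general, the factorization problem in (I2) cannot be avoided. By Lemma 1, every nonzero nonnegative square matrix is proportional to some $N_B$. In particular, finding the smallest equivalent mixture includes computing a nonnegative rank, which is NP-hard (Vavasis, 2009).

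### 3.3 Fisher information

For $\psi=(\sigma,\tau,\xi_1,\xi_2)$, write $\psi^+=(\sigma+1,\tau,\xi_1,\xi_2)$. An ordered pair of components $(k,l)$ is *linked* if the following three conditions hold:

- $k$ and $l$ are conjugate;
- $\psi_l^*=(\psi_k^*)^+$;
- $\alpha_k$ is proportional to $\alpha_l$, or $\beta_k$ is proportional to $\beta_l$.

The last condition does not depend on the choice of $A_C$.

**Theorem 3.** *Let $\theta\in\Theta_K$ have strictly positive transition matrices. The following statements are equivalent.*

1. *The Fisher information at $\theta$ is positive definite, that is, the derivative of $f_\theta$ along a nonzero tangent direction is never identically zero.*
2. *There is a constant $c>0$ such that $\|f_{\tilde\theta}-f_\theta\|_1\ge c\|\tilde\theta-\theta\|$ for all $\tilde\theta\in\Theta_K$ near $\theta$.*
3. *The terminal parameters are pairwise distinct and no pair is linked.*

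*If some pair is linked, there are parameters $\theta_\varepsilon\to\theta$, as $\varepsilon\downarrow0$, with $\|\theta_\varepsilon-\theta\|\ge\varepsilon$ and $\int(f_{\theta_\varepsilon}-f_\theta)^2/f_\theta=O(\varepsilon^4)$.*

In the linked case, take $\varepsilon=n^{-1/4}$. The law of $n$ independent possessions under $\theta_\varepsilon$ then has bounded $\chi^2$ divergence from their law under $\theta$, and so is contiguous to it. Hence no estimator has error $o_P(n^{-1/4})$ under both, even when $\theta$ is identifiable.

### 3.4 Number of events needed

Long possessions are rare, so it is useful to know how much of a possession identification requires. Observing *the first $L$ events* means observing $(s_j,t_j,u_j)_{j\le\min(L,M)}$. The *signature* of component $k$ is $(\psi_{k,1},\ldots,\psi_{k,E+1})$. Let $\mathcal D_K\subset\Theta_K$ consist of the parameters with pairwise distinct signatures and entrywise positive $a_k,Q_k,R_k$. Two components then need only differ in one temporal or spatial parameter of one event.

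**Theorem 4.** *Let $K,E\ge1$ and $L^*=2+\min\{E,\lfloor\log_2K\rfloor\}$.*

1. *If $\theta,\tilde\theta\in\mathcal D_K$ give the same law to the first $L^*$ events, then $f_\theta=f_{\tilde\theta}$ and, after relabeling, $\pi_kf_k=\tilde\pi_k\tilde f_k$ on $\{M\ge2\}$ for every $k$. If (I1) holds, $\tilde\theta$ is a relabeling of $\theta$. Three events suffice when each mixture has pairwise distinct terminal parameters.*
2. *There are identifiable $\theta,\tilde\theta\in\mathcal D_K$ with $f_\theta\ne f_{\tilde\theta}$ that give the same law to the first $L^*-1$ events.*

For the dimensions of the application in Amezouwui et al. (2025), namely $E=13$ and $K=4$, we obtain $L^*=4$.

### 3.5 Connection to earlier approaches

Lemma 1 of Amezouwui et al. (2025) follows from Corollary 2, which uses their separation hypothesis at the terminal event only and does not use aperiodicity. Their full hypothesis also excludes conjugate pairs. It therefore gives nonparametric identifiability by Corollary 1 and, for positive matrices, nonsingular Fisher information by Theorem 3.

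Distinctness of signatures is the analogue of the hypothesis of Cardot et al. (2019), whose proposition is stated for one observed transition of a chain without absorption. In the present model, Corollary 2 shows that this hypothesis is neither sufficient nor necessary. Theorem 4 shows that, under this hypothesis, no fixed number of events works for all $K$ and $E$.

Several tools in the proofs come from elsewhere. Vigon (2011) studies chains with finite lifetime through their classes of Doob transforms. The cycle criterion for diagonal similarity, which we extend to marked paths, is classical (Fiedler and Pták, 1969), as is the Dedekind–Artin lemma on characters. Nonnegative factorizations have been used for hidden Markov models (Cybenko and Crespi, 2011), and our use of Kruskal's theorem follows Allman et al. (2009). The singularity of gamma mixtures at a unit difference of shapes is due to Ho and Nguyen (2015), and Wei and Nguyen (2022) observed that repeated measurements remove it. It can survive here because the terminal event occurs only once. The halving step in Theorem 4 is standard in population recovery (see Wigderson and Yehudayoff, 2016), and the lower bound adapts the familiar example of even and odd binary vectors.

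## 4 Conclusion

We have characterized the identifiable parameters of the possession mixture and described the equivalent parameters in all other cases. Only two ambiguities occur: immediate losses can be reassigned between components with the same terminal parameter, and the matrix of a block can be factorized differently. In practice, with positive transition matrices, parameters of transient events may be shared across clusters without losing identifiability, whereas terminal parameters must remain distinct.

We have retained irreducibility throughout, and Theorems 3 and 4 also use positive transitions. Reducible chains, and the number of events needed for sparse chains, are not covered.

## Appendix: Proofs

### A.1 Preliminary lemmas

**Proof of Lemma 1.** By irreducibility, $Q$ and $A$ determine $H$ up to a positive scalar, so $N$ is well defined. With $h=H\mathbf 1$, the identity $Q\mathbf 1+R=\mathbf 1$ becomes $Ah+\beta=h$. Hence $\beta\neq0$ and $h=(I-A)^{-1}\beta$. The identity $a^\top\mathbf 1+r=1$ gives $\pi=\omega+\alpha^\top h$. Thus (2) holds. Its right-hand sides are unchanged when $(\alpha,\beta)$ is replaced by $(\alpha/c,c\beta)$, so the map is injective.

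Conversely, take $\omega\ge0$ and nonzero nonnegative vectors $\alpha,\beta$. The matrix $(I-A)^{-1}=\sum_{n\ge0}A^n$ is positive, so $h$ is positive. The same two identities show that (2) defines a stochastic matrix and a positive weight with coordinates $(\omega,\alpha\beta^\top)$. Finally, (3) follows because the factors $h[s_j]/h[s_{j-1}]$ telescope. ∎

A *state* is a pair $z=(e,u)$ with $1\le e\le E$ and $u\in\mathcal U$. A step from $(e,u)$ to $(e',u')$ with duration $t$ has weight $Q_k[e,e']\,p_{k,e'}(t,u'\mid u)$ under component $k$. The weight $q_k(w)$ of a path $w$ is the product of the weights of its steps, and the empty path has weight one. A *loop* is a path that returns to its initial state. By Assumption 1, any two states are joined by a path of positive weight.

**Lemma 2.** *If $q_k$ and $q_l$ agree on all loops at some state $z_0$, then $k$ and $l$ are conjugate.*

**Proof.** For each state $z$, choose a path $o_z$ from $z_0$ to $z$ and a path $b_z$ from $z$ to $z_0$, both of positive $q_k$-weight. Their concatenation is a loop, so their $q_l$-weights are positive, and we can define
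$$
h(z)=\frac{q_k(b_z)}{q_l(b_z)}=\frac{q_l(o_z)}{q_k(o_z)}>0.
$$
The loop made of $o_z$, one step from $z$ to $z'$, and $b_{z'}$ gives
$$
Q_l[e,e']\,p_{l,e'}(t,u'\mid u)\,h(e,u)=Q_k[e,e']\,p_{k,e'}(t,u'\mid u)\,h(e',u').\tag{5}
$$
In particular $Q_k$ and $Q_l$ have the same zeros. Fixing $t$, $u$ and a predecessor $e$ of $e'$ shows that $h(e',\cdot)$ is continuous. Integration of (5) yields
$$
Q_l[e,e']\,h(e,u)=Q_k[e,e']\iint p_{k,e'}(t,u'\mid u)\,h(e',u')\,dt\,du'.\tag{6}
$$

Let $d(e)=\max_uh(e,u)/\min_uh(e,u)$. If $Q_k[e,e']>0$, then (6) gives $d(e)\le d(e')$. The inequality is strict when $d(e')>1$, because the integral then lies strictly between the extreme values of $h(e',\cdot)$.

Choose $e$ maximizing $d$, and a successor $e'$ of $e$. Then $d(e')=d(e)$, which forces $d(e)=1$. So $h$ does not depend on the location. Now (6) gives $Q_l=H^{-1}Q_kH$ with $H=\operatorname{diag}(h)$, and (5) gives $p_{l,e'}=p_{k,e'}$ for every $e'\le E$. ∎

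**Lemma 3.** *For each fixed $u$, the family*
$$
\mathcal F=\{\varphi_\psi,\ \partial_\sigma\varphi_\psi,\ \partial_{\xi_1}\varphi_\psi,\ \partial_{\xi_2}\varphi_\psi:\ \psi\in(0,\infty)^4\}
$$
*is linearly independent as a family of functions of $(t,u')$. For each $j$, the products $\prod_{i=1}^j\varphi^{(i)}(t_i,u_i\mid u_{i-1})$, indexed by $(\varphi^{(1)},\ldots,\varphi^{(j)})\in\mathcal F^j$, are also linearly independent.*

**Proof.** Consider a finite linear relation in $\mathcal F$. Fix $t$ and put $v_h=(u'_h-u_h)^2/(2t)$, so that $v$ ranges over a rectangle with nonempty interior. We have
$$
\partial_\sigma\varphi_\psi=(\log t)\varphi_\psi,\qquad\partial_{\xi_h}\varphi_\psi=(m_h-v_h)\varphi_\psi,
$$
where $m_h$, like the normalizing constant of $\ell_\xi$, depends only on $(\xi,t,u)$.

The exponential monomials $e^{-\xi\cdot v}$, $v_1e^{-\xi\cdot v}$, $v_2e^{-\xi\cdot v}$ are linearly independent on any nonempty open set. The functions $t^{\sigma-1}e^{-\tau t}(\log t)^i$, $i\in\{0,1\}$, are linearly independent because their orders of growth at infinity are all different. Extracting the coefficient of $v_he^{-\xi\cdot v}$ and then varying $t$ shows that all coefficients of the $\partial_{\xi_h}\varphi_\psi$ vanish. Doing the same with $e^{-\xi\cdot v}$ shows that the remaining coefficients vanish.

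For products, fix all variables except $(t_j,u_j)$, group the terms by their last factor, and argue by induction on $j$. ∎

### A.2 Identifiability

**Proof of Theorem 1.** On $\{M=1\}$, the density $f_\theta$ equals $J^\theta$.

For $M\ge2$, let $w$ be the path from $(s_1,u_1)$ to $(s_{M-1},u_{M-1})$ formed by events $2,\ldots,M-1$. It is empty when $M=2$. Write $p_{C,e}$ for the transient kernels of class $C$, and $q_C$ for the path weight built from these kernels and $A_C$. By (3),
$$
f_\theta(x)=\sum_Cp_{C,s_1}(t_1,u_1\mid u_0)\,q_C(w)\,T^\theta_C(t_M,u_M\mid u_{M-1})[s_1,s_{M-1}].\tag{7}
$$
This proves sufficiency, even for weights that are not assumed to sum to one.

Suppose that $f_\theta=f_{\tilde\theta}$. Fix $x$ with $M\geq2$, and let $D_C$ be the difference between the terms of class $C$ in (7) for the two mixtures. Only finitely many classes occur. Inserting a loop $o$ at $(s_1,u_1)$ just before $w$ gives another possession, and multiplies $D_C$ by $q_C(o)$. Hence
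$$
\sum_CD_C\,q_C(o)=0\quad\text{for every loop }o\text{ at }(s_1,u_1).\tag{8}
$$

Fix one of the classes, say $C_0$. For each other class $C'$ that occurs, Lemma 2 provides a loop $o_{C'}$ with $q_{C_0}(o_{C'})\ne q_{C'}(o_{C'})$. Weights multiply under concatenation. Expanding the product below and applying (8) to each resulting term therefore gives
$$
\sum_CD_C\prod_{C'\ne C_0}\big(q_C(o_{C'})-q_{C'}(o_{C'})\big)=0.
$$
The product vanishes for $C\ne C_0$ and is nonzero for $C=C_0$. Thus $D_{C_0}=0$.

For any prescribed endpoints, we can choose $w$ with $q_{C_0}(w)>0$. The kernels are positive and $(t_M,u_M)$ is arbitrary, so $T^\theta_{C_0}=T^{\tilde\theta}_{C_0}$. ∎

**Proof of Corollary 1.** We use the theorem of Kruskal (1977): if three families of $n$ vectors have Kruskal ranks summing to at least $2n+2$, then the sum of their $n$ tensor products has rank $n$, and its decomposition into $n$ rank-one tensors is unique up to order.

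Let $\tilde\theta$ have at most $K$ components and the same density as $\theta$. View
$$
T_C^\theta=\sum_{k\in C}\alpha_k\otimes\beta_k\otimes p_{k,E+1}
$$
as a tensor whose third factor lies in the span of the terminal kernels of both mixtures. If $C$ contains $n$ components of $\theta$, this tensor has rank $n$ and a unique decomposition of length $n$. This is trivial for $n=1$ and follows from Kruskal's theorem for $n\ge2$.

By Theorem 1, $\tilde\theta$ has at least as many components as $\theta$ in every class, and hence exactly as many. After relabeling, $N_kp_{k,E+1}=\tilde N_k\tilde p_{k,E+1}$ for each $k$. Integration gives $N_k=\tilde N_k$, so the terminal kernels agree too.

The equality $J^\theta=J^{\tilde\theta}$ now gives $\omega_k=\tilde\omega_k$, either by linear independence or, when $J^\theta=0$, by nonnegativity. Lemma 1 recovers $\pi_k$ and $\Gamma_k$. ∎

**Proof of Theorem 2.** We have
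$$
J^\theta=\sum_\psi\nu(\psi)\,p_\psi(\cdot\mid u_0),\qquad T_C^\theta=\sum_\psi N_{(C,\psi)}\,p_\psi.
$$
The first assertion follows from Theorem 1 and Lemma 3.

By Lemma 1, the gamma–Gaussian mixtures with density $f_\theta$ are therefore exactly those obtained by the following two choices.

- Write each nonzero $N_B$ as a sum of nonnegative rank-one matrices, one for each component.
- For each $\psi$, distribute $\nu(\psi)$ as nonnegative numbers $\omega_k$ among the components with terminal parameter $\psi$.

The second choice is always possible, since $\nu(\psi)>0$ implies that some $N_{(C,\psi)}$ is nonzero. The resulting proportions sum to one because the density is unchanged. This proves the formula for the smallest number of components.

If (I1) fails, the second choice can be made in infinitely many ways, and only finitely many give relabelings of $\theta$. If (I2) fails, the first choice gives a $K$-component mixture in which some block has a different multiset of matrices $N_k$. In both cases $\theta$ is not identifiable.

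Assume (I1) and (I2). No $N_B$ is a sum of fewer than $n_B$ nonnegative rank-one matrices, since splitting one term in arbitrary proportions would give infinitely many decompositions of length $n_B$. An equivalent $\tilde\theta\in\Theta_K$ thus has at least $n_B$ components in each block. As $\sum_Bn_B=K$, it has exactly $n_B$.

By (I2), we can relabel so that each component of $\tilde\theta$ lies in the same block as its counterpart and $\tilde N_k=N_k$. By (I1), each terminal parameter $\psi$ either belongs to one component only or has $\nu(\psi)=0$. Hence $\tilde\omega_k=\omega_k$ for all $k$, and Lemma 1 gives $\tilde\theta=\theta$. ∎

**Proof of Corollary 2.** Distinct terminal parameters imply (I1) and $n_B\le1$ for all $B$. When all $r_k$ are positive, (I1) itself says that the terminal parameters are distinct. This proves the first statement.

In the second statement, (I1) holds automatically and all $\alpha_k,\beta_k$ are positive. If $k\neq l$ lie in one block, then
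$$
\alpha_k\beta_k^\top+\alpha_l\beta_l^\top=\alpha_k(\beta_k+\varepsilon\beta_l)^\top+(\alpha_l-\varepsilon\alpha_k)\beta_l^\top.
$$
Small values of $\varepsilon>0$ give infinitely many nonnegative decompositions. So (I2) holds exactly when $n_B\le1$ for all $B$. ∎

### A.3 Fisher information

**Proof of Theorem 3.** Write $\psi_k^*=(\sigma_k,\tau_k,\xi_{k,1},\xi_{k,2})$ and
$$
\pi_kf_k=W_k\,\varphi_{\psi_k^*}(t_M,u_M\mid u_{M-1}),\qquad W_k=\pi_kg_k(s)\,c_{\psi_k^*}\prod_{j<M}p_{k,s_j}(t_j,u_j\mid u_{j-1}).
$$
The function $W_k$ is positive and does not depend on $(t_M,u_M)$.

*Statement 3 implies statement 1.* Let a dot denote differentiation along a tangent direction for which $\dot f_\theta=0$. Since $\partial_\tau\varphi_\psi=-\varphi_{\psi^+}$,
$$
\sum_k\Big[\dot W_k\varphi_{\psi_k^*}+W_k\Big(\dot\sigma_k\,\partial_\sigma\varphi_{\psi_k^*}+\sum_h\dot\xi_{k,h}\,\partial_{\xi_h}\varphi_{\psi_k^*}-\dot\tau_k\,\varphi_{(\psi_k^*)^+}\Big)\Big]=0.\tag{9}
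$$
The terminal parameters are distinct, so Lemma 3 gives $\dot\sigma_k=\dot\xi_{k,h}=0$. It also shows that if $\dot\tau_k\ne0$, there is $l$ with $\psi_l^*=(\psi_k^*)^+$ and
$$
\dot W_l=\dot\tau_kW_k.\tag{10}
$$
We show that $(k,l)$ would then be linked.

Fix $e\le E$ and consider $s=(e,e,E+1)$. The right side of (10) is a nonzero multiple of the product of two factors $\varphi_{\psi_{k,e}}$. By the product rule, the left side is a linear combination of products of two members of $\mathcal F$, each having at least one factor equal to $\varphi_{\psi_{l,e}}$. Lemma 3 gives $\psi_{k,e}=\psi_{l,e}$.

Now set all $t_j=1$ and all $u_j=u_0$, and divide (10) by $W_l$. The transient kernels cancel on the right. The logarithmic derivative on the left is a constant plus a sum over transitions, and the constant can be assigned to the first transition. Hence there is an array $b$ such that, for every complete sequence $s$,
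$$
\frac{\pi_kg_k(s)}{\pi_lg_l(s)}=\sum_{j=1}^Mb[s_{j-1},s_j].\tag{11}
$$

Take a closed walk of transient event types based at event 1, and let $\chi$ be the ratio of its weights under $Q_k$ and $Q_l$. Insert it $n$ times into the sequence $(1,E+1)$. The left side of (11) is a positive multiple of $\chi^n$, and the right side is affine in $n$. The second difference over $n=0,1,2$ gives $(\chi-1)^2=0$. Since the transient kernels agree, Lemma 2 shows that $k$ and $l$ are conjugate.

Apply (3) and (11) to $s=(e,1,e',E+1)$. With $X(e)=\alpha_k[e]/\alpha_l[e]$ and $Y(e')=\beta_k[e']/\beta_l[e']$, we find that $X(e)Y(e')$ is the sum of a function of $e$ and a function of $e'$. Therefore
$$
\big(X(e_1)-X(e_2)\big)\big(Y(e_1')-Y(e_2')\big)=0
$$
for all indices, so $X$ or $Y$ is constant. The pair $(k,l)$ is linked, contrary to statement 3.

Thus $\dot\psi_k^*=0$ for all $k$, and (9) gives $\dot W_k=0$. On the sequence $(e,E+1)$, Lemma 3 then gives $\dot\psi_{k,e}=0$. Hence every $\pi_kg_k(s)$ has derivative zero.

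In the coordinates (4), we have $\omega=\pi g(E+1)$, $\alpha[e]=\pi g(e,E+1)$ and $A[e,e']=g(e,e',E+1)/g(e,E+1)$. Formula (2) expresses $(\pi,\Gamma)$ as a smooth function of these quantities. So $\dot\pi_k=0$ and $\dot\Gamma_k=0$, and the direction is zero.

*Statement 1 implies statement 2.* Otherwise there are $\theta_n\to\theta$, with $\theta_n\neq\theta$, such that $\|f_{\theta_n}-f_\theta\|_1/\|\theta_n-\theta\|\to0$. Along a subsequence, $(\theta_n-\theta)/\|\theta_n-\theta\|$ converges to a unit tangent vector. By Fatou's lemma, the derivative of $f_\theta$ in this direction vanishes almost everywhere, and hence everywhere by continuity. This contradicts statement 1.

*Statement 2 implies statement 3.* If $\psi_k^*=\psi_l^*$ with $k\ne l$, moving a small amount from $\omega_k$ to $\omega_l$ changes the parameter but not the density, so statement 2 fails.

Suppose instead that $(k,l)$ is linked. Replace $\tau_k$ by $\tau_k-\varepsilon$, and rescale $\pi_k$ so that $W_k$ is unchanged. Replace $(\omega_l,N_l)$ by
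$$
(\omega_l,N_l)-\varepsilon\,\frac{c_{\psi_k^*}}{c_{\psi_l^*}}\,(\omega_k,N_k),
$$
where all quantities refer to the original parameter. For small $\varepsilon$ all entries remain positive, and the matrix has rank one because the pair is linked. By Lemma 1 this defines a component, and by (3) its function $W$ is $W_l-\varepsilon W_k$.

Since $\varphi_{\psi_l^*}=t\,\varphi_{\psi_k^*}$, the new unnormalized mixture is
$$
F_\varepsilon=f_\theta+\pi_kf_k\,\big(e^{\varepsilon t_M}-1-\varepsilon t_M\big).
$$
Under $f_k$, the variable $t_M$ has a gamma distribution. Using $\pi_kf_k\le f_\theta$, we get
$$
\int\frac{(F_\varepsilon-f_\theta)^2}{f_\theta}\le\varepsilon^4\int f_k\,t_M^4e^{2\varepsilon t_M}=O(\varepsilon^4).
$$
By the Cauchy–Schwarz inequality, $\int F_\varepsilon=1+O(\varepsilon^2)$. Dividing all weights by this total gives parameters $\theta_\varepsilon\to\theta$ satisfying the same $O(\varepsilon^4)$ bound.

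The change in $\tau_k$ gives $\|\theta_\varepsilon-\theta\|\ge\varepsilon$, whereas $\|f_{\theta_\varepsilon}-f_\theta\|_1=O(\varepsilon^2)$. So statement 2 fails, and the last assertion of the theorem is proved as well. ∎

### A.4 Number of events

**Proof of Theorem 4.** Put $m=\min\{E,\lfloor\log_2K\rfloor\}$. A *record* is a nonempty sequence of transient event types, possibly followed by $E+1$. For a record $s$, put $G_k(s)=\pi_k\prod_j\Gamma_k[s_{j-1},s_j]$, which is positive.

Suppose that $\theta$ and $\tilde\theta$ give the same law to the first $L$ events. By marginalization and Lemma 3, for every record $s$ of length at most $L$ and every signature $\mathbf v=(\mathbf v_e)_e$,
$$
\sum_{k:\ \psi_{k,e}=\mathbf v_e\text{ for all }e\text{ in }s}G_k(s)=\sum_{k:\ \tilde\psi_{k,e}=\mathbf v_e\text{ for all }e\text{ in }s}\tilde G_k(s).\tag{12}
$$

*Part 1.* Take $L=m+2$. Delete every pair of components, one from each mixture, that have the same signature and the same function $G$ on records of all lengths. Equation (12) remains true. We show that no component is left.

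Otherwise, list the remaining components of both mixtures, of which there are at most $2K$, and start with an empty set $S$ of events. As long as the list contains two different signatures, choose an event at which they differ and add it to $S$. Keep only the components that carry one least frequent parameter value, among the values present at that event.

Each step at least halves the list without emptying it, and no event is chosen twice. The final list $\Lambda$ has a single signature $\mathbf v$, so it contains at most one component of each mixture. Moreover,
$$
2^{|S|}\,|\Lambda|\le2K.
$$
For this $\mathbf v$ and any record containing every event of $S$, the components counted in (12) are exactly those of $\Lambda$.

If $|\Lambda|=1$, then $|S|\le m+1$. Some record of length at most $\max\{|S|,2\}\le L$ contains $S$. For this record, (12) equates a positive number to zero, which is impossible.

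So $|\Lambda|=2$ and $|S|\le\lfloor\log_2K\rfloor$. The two components have functions $G$ and $\tilde G$ that agree on all records of length at most $m+2$ containing $S$. There are two cases.

- Suppose that $E+1\notin S$, and let $w$ list $S$. Its length is at most $m$. The ratios $G(w,e,e')/G(w,e)$, for $e\le E$ and $e'\le E+1$, determine $Q$ and $R$. The values $G(e,w)$ then determine $\pi a$. Hence $G=\tilde G$.

- Suppose that $E+1\in S$. For $e\le E$, let $w_e$ list $S\setminus\{e,E+1\}$. Its length is at most $\min\{|S|,E\}-1\le m-1$. In the coordinates (4),
$$
A[e,e']=\frac{G(w_e,e,e',E+1)}{G(w_e,e,E+1)},
$$
so the two components have the same $A$. The value $G(e,w_e,E+1)$ is $\alpha[e]$ times a product of entries of $A$, so they have the same $\alpha$. By (3), $G=\tilde G$ on all records ending in $E+1$. Summing over continuations gives equality on all records.

In both cases the pair should have been deleted, a contradiction. All components are therefore matched, and $\pi_kf_k=\tilde\pi_k\tilde f_k$ on $\{M\ge2\}$. The law of the first event gives the density on $\{M=1\}$, so $f_\theta=f_{\tilde\theta}$. Distinct signatures imply $n_B\le1$ for all blocks, so under (I1) Theorem 2 shows that $\tilde\theta$ is a relabeling of $\theta$.

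If the terminal parameters are distinct within each mixture, we can take $S=\{E+1\}$ directly and let $\Lambda$ consist of the remaining components with a given terminal parameter. Applied to the records $(e,E+1)$, equation (12) shows that $\Lambda$ has two members with the same signature. The second case above then applies with every $w_e$ empty, and it uses only three events.

*Part 2.* If $K=1$, then $L^*-1=1$. Take $r_1=0$ and change $Q_1$ and $R_1$. This changes the density but not the law of the first event.

Let $K\ge2$, so that $m\ge1$. Set $S=\{2,\ldots,m\}\cup\{E+1\}$, which has $m$ elements and does not contain event 1. Choose parameters $\psi^{(0)}\ne\psi^{(1)}$. To each $z\in\{0,1\}^S$, attach the signature equal to $\psi^{(z_e)}$ at $e\in S$ and to $\psi^{(0)}$ elsewhere.

Choose positive matrices $A_0,A_1$ with spectral radii less than one that differ only in entry $[1,1]$. Applying (2) to each, with $\omega=0$ and $\alpha=\beta=\mathbf 1$, gives two weighted chains, numbered 0 and 1. In $\theta$, give signature $z$ the chain numbered $\sum_ez_e\bmod2$. In $\tilde\theta$, give it the other chain.

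Add the same $K-2^m$ components to both mixtures, with new distinct signatures, positive $a,Q,R$ and $r=0$. The two total weights are equal, and we divide by their common value. Both parameters belong to $\mathcal D_K$ and are identifiable by Corollary 2.

Consider a record $s$ of length at most $m+1$.

- If $s$ omits some $e\in S$, flipping $z_e$ matches the $2^m$ constructed components of $\theta$ with those of $\tilde\theta$. Matched components have the same weighted chain and the same kernels along $s$.
- If $s$ contains $S$, it ends in $E+1$ and contains event 1 at most once. It does not use the transition $1\to1$, so by (3) the two weighted chains give it the same weight.

In either case the two mixtures have the same density along $s$. Immediate losses have probability zero, so the laws of the first $m+1=L^*-1$ events coincide.

Finally, the record $(1,1,2,\ldots,m,E+1)$ contains $S$ and uses the transition $1\to1$ exactly once. It violates (12) for each constructed signature. Hence $f_\theta\ne f_{\tilde\theta}$. ∎
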